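# A Sharp Form of the Gaussian B-Theorem, and Student Confidence Bands via Virtual Resampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\gamma_n$ be the standard Gaussian measure on $\mathbb R^n$, let $\psi(x)=\gamma_1[-x,x]$, and let $K$ be a closed symmetric convex set with $0<\gamma_n(K)<1$. We prove that $s\mapsto\log\psi^{-1}(\gamma_n(e^sK))$ is concave. This function is linear for strips. Its concavity contains both the S-inequality of Latała and Oleszkiewicz and the B-theorem of Cordero-Erausquin, Fradelizi and Maurey for scalar dilations. It implies that any norm of a centered Gaussian vector, divided by the root mean square of $k$ independent copies of that norm, can be referred conservatively to Student's table with $k$ degrees of freedom, at every level $\alpha\le0.149$. At these levels, two or more virtual sub-samples of an i.i.d. sample give asymptotically valid confidence bands for an arbitrary distribution function on $\mathbb R^d$, conditionally on the resampling weights.

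## 1 Introduction

Let $X_1,\dots,X_N$ be independent observations in $\mathbb R^d$ with distribution function $F$ and empirical distribution function $F_N$. Draw $m=m_N$ indices with replacement from $\{1,\dots,N\}$, independently of the data, and let $w_i$ count the occurrences of $i$. This *virtual resampling* yields
$$F_{m,N}(x):=\sum_{i=1}^N\frac{w_i}{m}\,\mathbf 1(X_i\le x),\qquad x\in\mathbb R^d, \tag{1.1}$$
for which at most $m$ observations have to be read.

For $d=1$, continuous $F$ and $m=o(N^2)$, Csörgő (2018) obtains Kolmogorov-type bands for $F_N$ and $F$ from (1.1), conditionally on the weights. He notes that otherwise the limit laws depend on $F$, and for arbitrary $F$ he gives Studentized intervals at a fixed point. The same dependence on $F$ arises when $d\ge2$.

We ask whether Studentizing can give a whole band, with a critical value that depends on neither $F$ nor $d$. In the limit this is a question about Gaussian measure. Is the ratio
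$$\|G_0\|\Big/\Big(\frac1k\sum_{j=1}^k\|G_j\|^2\Big)^{1/2},\tag{1.2}$$
formed from i.i.d. centered Gaussian processes, most likely to be large when the processes are one-dimensional? The answer depends on how $\gamma_n(\rho K)$ varies with $\rho$ for symmetric convex $K$. The two basic results on this are as follows.

* The **S-inequality** (Latała and Oleszkiewicz (1999)): $\psi^{-1}(\gamma_n(\rho K))/\rho$ is nondecreasing.
* The **B-theorem** (Cordero-Erausquin, Fradelizi and Maurey (2004)): $\log\gamma_n(e^sK)$ is concave in $s$.

The first is exact for strips, but controls only a first derivative. The second controls a second derivative, but is not exact for strips. Our main result, Theorem 1, is a second-order inequality that is exact for strips. It implies both, and its proof uses neither.

**Notations for use throughout.** $Z$ is a standard normal variable with density $\varphi$ and distribution function $\Phi$, and $\psi=2\Phi-1$. $T_k$ is a Student variable with $k$ degrees of freedom, and $P(|T_k|>t_{k,\alpha})=\alpha$. The sup-norm is $\|\cdot\|$, and $P_{X|w}$ is conditional probability given the weights.

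**Remark 1.1.** Stability versions of the B-theorem in terms of the inradius are due to Herscovici, Livshyts, Rotem and Volberg (2023) and Putterman (2026). Milman, Nakamura and Tsuji (2026) extend it to pairs of sets and covariances. Livshyts (2021) studies a conjectural symmetric form of Ehrhard's inequality and its relation to the S-inequality. For the Euclidean norm and $k=\infty$, the question about (1.2) was settled by Székely and Bakirov (2003). Student's table for a fixed number of resamples of a scalar statistic is the cheap bootstrap of Lam (2022).

Our approach was inspired by the heat flow proofs of Gaussian inequalities in Bakry and Ledoux (1996) and Borell (2003), where a set is compared with a half-space. We compare it instead with the strip having the same measure *and barycenter*, and then pass to a Legendre-type transform.

Section 2 states the Gaussian results. Section 3 constructs bands when only sub-samples can be read, and Section 4 when the whole sample can. The proofs are in Section 5, and some one-variable inequalities are collected in the Appendix.

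## 2 Gaussian measures of dilates and Studentized norms

**Theorem 1.** *Let $K\subset\mathbb R^n$ be closed, convex and symmetric about the origin, with $0<\gamma_n(K)<1$. Then*
$$\Xi_K(s):=\log\psi^{-1}\big(\gamma_n(e^sK)\big)$$
*is a concave function of $s\in\mathbb R$.*

**Corollary 2.1.** *The S-inequality and the B-theorem, as stated in Section 1, hold.*

Indeed, $K$ contains a ball, so $\Xi_K(s)\ge s-O(1)$ as $s\to\infty$. By concavity all slopes of $\Xi_K$ are at least $1$, which is the S-inequality. Also, $y\mapsto\log\psi(e^y)$ is increasing and concave, and composing it with $\Xi_K$ gives the B-theorem.

**Remark 2.1.** Theorem 1 is the strongest statement of its kind. Suppose $T$ is increasing and $T(\gamma_n(e^sK))$ is concave for every $K$. Taking a strip shows that $T(\psi(e^y))$ is concave, and so the assertion for $T$ follows from Theorem 1. We do not treat dilations by diagonal matrices.

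Let $\Psi=\Gamma'/\Gamma$ and put
$$c_k^2:=k\exp\{\Psi(3/2)-\Psi(1+k/2)\}<2e^{\Psi(3/2)}<2.075 .$$

**Theorem 2.** *Let $G_0,\dots,G_k$, $k\ge1$, be independent copies of a centered, almost surely bounded Gaussian process on a countable index set. Then, for $c\ge c_k$,*
$$P\Big(\|G_0\|>c\Big(\frac1k\sum_{j=1}^k\|G_j\|^2\Big)^{1/2}\Big)\le P(|T_k|>c). \tag{2.1}$$
*In particular, for $c=t_{k,\alpha}$ and $\alpha\le0.149$ the left side is at most $\alpha$.*

This covers centered Gaussian vectors in every separable Banach space. Equality holds for nonzero processes of rank one. Letting $k\to\infty$ gives the following bound.

**Corollary 2.2.** *For $c\ge1.441$,*
$$P\big(\|G_0\|>c\,(E\|G_0\|^2)^{1/2}\big)\le P(|Z|>c).$$

**Remark 2.2.** Some restriction on the level is necessary. For a standard Gaussian vector in the Euclidean plane, the left side above is $e^{-c^2}$. This exceeds $0.26$ when the right side equals $0.25$.

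## 3 Confidence bands for empirical and theoretical distributions via virtual resampling of big data sets

Fix $k\ge1$. Let $F^{(0)},\dots,F^{(k)}$ be versions of (1.1) formed with independent weight vectors, and let $\bar F$ be their average. Define
$$D_j:=\frac{F^{(0)}+\dots+F^{(j-1)}-jF^{(j)}}{\sqrt{j(j+1)}},\qquad S^2:=\frac1k\sum_{j=1}^k\|D_j\|^2 .$$

**Theorem 3.** *Let $F$ be any distribution function on $\mathbb R^d$, let $\alpha\le0.149$, and let $N,m\to\infty$ in any manner. Each of the events*
$$\|\bar F-F_N\|\le\frac{t_{k,\alpha}\,S}{\sqrt{k+1}},\qquad\qquad \|\bar F-F\|\le t_{k,\alpha}\,S\sqrt{\frac1{k+1}+\frac mN} \tag{3.1}$$
*has $P_{X|w}$-probability at least $1-\alpha-o_P(1)$. When $F$ is a two-point distribution, these probabilities tend to $1-\alpha$ in probability.*

By bounded convergence the same conclusions hold unconditionally. Thus $t_{k,\alpha}$ is the smallest critical value that is asymptotically valid in (3.1) for all $F$.

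## 4 Confidence bands for theoretical distributions when the whole sample is available

When $F_N$ can be computed, put $S_*^2:=k^{-1}\sum_{j=1}^k\|F^{(j)}-F_N\|^2$.

**Proposition 4.1.** *Under the assumptions of Theorem 3, its conclusions also hold for the event*
$$\|F_N-F\|\le t_{k,\alpha}\,S_*\sqrt{m/N}. \tag{4.1}$$

**Remark 4.1.** Validity for all $F$ has a price when the limit law is known. For continuous $F$ on the line, $\alpha=0.05$ and large $k$, the half-width in (4.1) is about $1.96\,\pi/\sqrt{12N}\approx1.78/\sqrt N$. Kolmogorov's half-width is $1.358/\sqrt N$.

## 5 Proofs

We use two known results.

**Theorem A** (Ehrhard (1983)). *For convex $A_0,A_1\subset\mathbb R^n$ of positive measure, $\Phi^{-1}(\gamma_n((1-\lambda)A_0+\lambda A_1))$ is concave in $\lambda\in[0,1]$.*

**Theorem B** (Hamilton (1982), Theorem 9.1). *Let a smooth symmetric matrix field on a flat torus satisfy $\partial_tS=\frac12\Delta S+\mathcal N(t,z,S)$, with $\mathcal N$ smooth. Suppose $v^T\mathcal N(t,z,S)v\ge0$ whenever $S\ge0$ and $Sv=0$. Then $S\ge0$ is preserved in time.*

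### Matched strips

Let $n\ge2$, and let $A\subset\mathbb R^n$ be a compact convex set with nonempty interior. Put
$$u(t,z):=\gamma_n\big((z-A)/\sqrt t\big),\qquad Y:=\Phi^{-1}(u),\qquad \mathfrak h:=\partial_t-\tfrac12\Delta .$$
Then $\mathfrak hu=0$. By Theorem A,
$$\sqrt t\,Y\ \text{ is jointly concave in }(\sqrt t,z). \tag{5.1}$$

For $L>0$ and $\zeta\in\mathbb R^n$, set $x=L/\sqrt t$, $r=|\zeta|/\sqrt t$, $e=\zeta/|\zeta|$, and
$$U(t,\zeta,L):=\Phi(x-r)+\Phi(x+r)-1 .$$
We use the following quantities, extended by continuity to $r=0$:
$$\theta=xr,\quad \tau=\tanh\theta,\quad \beta=\frac\tau\theta,\quad b=\frac{1-\tau^2}\beta,\quad \nu=\frac{1-\beta}{\tau^2},\quad \mu=\tau^2(1+\nu),$$
$$f=\varphi(x-r)+\varphi(x+r),\qquad \omega=x\beta f=f\tau/r,\qquad W=\omega(r^2-1/\beta).$$
Note that $0<b\le1$. At $t=1$,
$$\begin{gathered}U_L=f,\qquad \nabla_\zeta U=-f\tau e,\qquad U_{LL}=2U_t=W,\\ \nabla_\zeta U_L=f(x\tau-r)e,\qquad \nabla_\zeta^2U=Wee^T-\omega(I-ee^T).\end{gathered}\tag{5.2}$$
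Along a level curve of $U$ in the $(x,r)$-plane, parametrized by $r$,
$$x'=\tau,\quad \theta'=x+r\tau,\quad f'=-rf(1-\tau^2),\quad (f\tau)'=xf(1-\tau^2),\quad W'=2r(f\tau)'. \tag{5.3}$$
On such a curve $f\tau$ increases from $0$ to $\varphi(\Phi^{-1}(U))$. Hence $(L,\zeta)\mapsto(U,\sqrt t\nabla_\zeta U)$ is a diffeomorphism onto
$$\{(u,p):0<u<1,\ |p|<\varphi(\Phi^{-1}(u))\}.$$
Among sets of given measure, only half-spaces have a first moment of the extreme length $\varphi(\Phi^{-1}(u))$. So there are unique smooth $L(t,z)$ and $\zeta(t,z)$ with
$$u=U(t,\zeta,L),\qquad \nabla u=\nabla_\zeta U(t,\zeta,L). \tag{5.4}$$
In words, $(z-A)/\sqrt t$ has the same Gaussian measure and barycenter as the strip $\{r-x\le e\cdot y\le r+x\}$.

All the quantities above are now functions of $(t,z)$. Define
$$H:=\partial\zeta/\partial z,\qquad B:=I-(1-b)ee^T,\qquad M:=BH .$$
Differentiating (5.4) and using (5.2), we get
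$$\nabla L=-\tau(I-H)^Te,\qquad t\nabla^2u=Wee^T+\omega(b\,ee^T-M). \tag{5.5}$$
In particular $M$ is symmetric. Finally, put
$$\kappa:=\tfrac23x^2+\tfrac34\theta,\qquad \eta:=\frac\kappa{1+\kappa},\qquad \varepsilon:=\eta\beta r^2 .$$

**Lemma 5.1.** $M\le B$.

**Lemma 5.2.** $M$ *is positive definite, and* $M\ge\frac{b\varepsilon}{1+\varepsilon}\,ee^T$.

By Lemma 5.2, $\sigma=\log t$ and $\xi=\zeta/t$ are local coordinates near every point $(t,z)$. In these coordinates define
$$\mathcal L:=\xi\cdot(z-\zeta)+\ell(L,\xi),\qquad \ell(L,\xi):=\log\frac{\sinh(L|\xi|)}{|\xi|}.$$
Since $U_L=\omega\ell_L$ and $\nabla_\zeta U=-\omega\xi$, the differential of the first equation in (5.4) reads
$$\ell_L\,dL+\xi\cdot d(z-\zeta)=(u_t-U_t)\,dt/\omega. \tag{5.6}$$
Consequently
$$\nabla_\xi\mathcal L=z-\zeta+\nabla_\xi\ell,\qquad 2\mathcal L_\sigma=b-\operatorname{tr}M. \tag{5.7}$$
Let $Q:=\mathcal L_{\sigma\sigma}$, the derivatives being taken at fixed $\xi$. This is a smooth function of $(t,z)$.

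**Lemma 5.3.** $4Q\le b+b/(\beta\kappa)-\operatorname{tr}M$.

**Lemma 5.4.** $\mathfrak h(\omega Q)\le0$ *on the set* $\{Q>0\}$.

We first deduce the theorems, and then prove these lemmas.

### Proof of Theorem 1

We have $\omega(b-\operatorname{tr}M)=t\Delta u-W$. By the Cauchy–Schwarz inequality, both $t\Delta u$ and $W$ are $O(\min(u,1-u)^{1/2})$. As $\kappa\ge\frac23x(x+r)$, Lemma 5.3 gives
$$\omega Q\le C_n\Big(\frac f{x+r}+\min(u,1-u)^{1/2}\Big). \tag{5.8}$$

The barycenter of the matched strip has length at most $r$ and lies in $(z-A)/\sqrt t$. Hence $r\ge\operatorname{dist}(z,A)/\sqrt t$. If $\operatorname{dist}(z,A)\le\sqrt t$ and $t\le T$, then $u$, and so $x$, is bounded below, because $A$ is convex with nonempty interior. Thus the right side of (5.8) is bounded on $(0,T]\times\mathbb R^n$.

It also tends to $0$ as $t\downarrow0$, for each $z\notin\partial A$. Indeed, $u\to1$ and $x\to\infty$ inside $A$, while $u\to0$ and $r\to\infty$ outside.

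By Lemma 5.4, $(\omega Q)_+$ is a bounded subsolution of the heat equation. Compare it with the heat evolution of its values at time $t_0$, and let $t_0\downarrow0$. Dominated convergence gives $Q\le0$ everywhere.

If $A=K$ is symmetric, then $\xi(t,0)=0$ and
$$\Xi_K(-\sigma/2)=\log x(e^\sigma,0)=\mathcal L(\sigma,0)-\sigma/2 .$$
So $\Xi_K$ is concave. An unbounded $K$ is the increasing limit of its intersections with balls, and the case $n=1$ is trivial. $\square$

### Proof of Theorem 2

The event in (2.1) is defined by a strict inequality. By Fatou's lemma we may therefore assume that the index set is finite and $G_0\ne0$. Then
$$x(\rho):=\psi^{-1}\big(P(\|G_0\|\le\rho)\big)$$
is an increasing bijection of $(0,\infty)$, and the variables $|Z_j|:=x(\|G_j\|)$ are i.i.d. copies of $|Z|$.

By Theorem 1 and Corollary 2.1, for each $\rho$ there is $p\ge1$ with $x(\rho')\le x(\rho)(\rho'/\rho)^p$ for all $\rho'>0$. Given $G_0$, the event in (2.1) therefore implies
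$$\sum_{j=1}^k|Z_j/Z_0|^{2/p}<k/c^2. \tag{5.9}$$
The set of $(Z_1,\dots,Z_k)$ satisfying (5.9) has volume
$$|Z_0|^k\,(k/c^2)^{kp/2}\,\frac{(2\Gamma(1+p/2))^k}{\Gamma(1+kp/2)} .$$
Its logarithmic derivative in $p$ is
$$\tfrac k2\big[\log(k/c^2)+\Psi(1+p/2)-\Psi(1+kp/2)\big].$$
This is nonpositive at $p=1$, since $c\ge c_k$. It is nonincreasing in $p$, since
$$y\Psi'(1+y)=\int_0^\infty e^{-s}\frac{s/y}{e^{s/y}-1}\,ds$$
increases with $y$.

So the volume is at most that of the ball obtained for $p=1$. Among sets of given volume, the centered ball has the largest Gaussian measure. Hence (5.9) has conditional probability at most $P(\chi_k^2<kZ_0^2/c^2\mid Z_0)$, and (2.1) follows.

Finally, $t_{k,\alpha}$ exceeds the two-sided normal critical value, which exceeds $\sqrt{2.075}$ when $\alpha\le0.149$. $\square$

### Proof of Theorem 3 and Proposition 4.1

Let $d^{(0)},\dots,d^{(k)}\in\mathbb R^N$ be deterministic and asymptotically orthonormal, with $\max_{i,j}|d^{(j)}_i|\to0$. Then the processes
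$$\sum_id_i^{(j)}\big(\mathbf 1(X_i\le\cdot)-F\big),\qquad 0\le j\le k, \tag{5.10}$$
converge jointly in $\ell^\infty(\mathbb R^d)$ to independent $F$-Brownian bridges $G_j$. The finite-dimensional convergence is Lindeberg's theorem. Tightness follows from Theorem 2.11.1 of van der Vaart and Wellner (1996), since orthants form a VC class.

Put $a_i^{(j)}=(w_i^{(j)}-m/N)/\sqrt m$. The multinomial moments give
$$E|a^{(j)}|^2=1-\frac1N,\qquad \operatorname{Var}|a^{(j)}|^2\le\frac2N,\qquad E\sum_i(a^{(j)}_i)^4\le\frac1m+\frac3N,$$
and $E(a^{(j)}\cdot a^{(l)})^2\le1/N$ for $j\ne l$. Each $a^{(j)}$ is orthogonal to $N^{-1/2}(1,\dots,1)$. So these $k+2$ vectors are, in probability, asymptotically orthonormal with negligible entries.

Each event in (3.1) and (4.1) says that the ratio (1.2) is at most $t_{k,\alpha}$, when it is formed from processes (5.10) whose weights are orthonormal combinations of these vectors. Pass to subsequences along which the weight conditions hold almost surely. If $F$ is nondegenerate, apply the portmanteau theorem and Theorem 2 with $c\uparrow t_{k,\alpha}$. If $F$ is degenerate, the events are certain. For a two-point $F$ the bridges have rank one, and the limiting ratio is $|T_k|$. $\square$

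In the remaining proofs, rescaling $A$ lets us take $t=1$ at the point under consideration. Facts (E1)–(E4) are proved in the Appendix.

### Proof of Lemma 5.1

By approximation, it suffices to treat the solution $u$ of the heat equation with smooth periodic initial data taking values in a compact subset of $(0,1)$. Definition (5.4) still applies. By (5.2) and (5.5),
$$S:=\nabla^2u-(\nabla^2_\zeta U)(t,\zeta,L)=\omega(B-M)/t .$$
For small $t$ this is positive definite, since $r\to0$ and $t\nabla^2u\to0$ uniformly. Also $\mathfrak hS$ is a smooth function of $(t,u,\nabla u,S)$. By Theorem B, it is enough to show that $v^T(\mathfrak hS)v\ge0$ for any local solution of the heat equation, at any point where $Sv=0$.

Freeze $L,H,\nabla L,\mathfrak h\zeta,\mathfrak hL$ at that point. For variable $\tilde\zeta$, define
$$\mathcal R(\tilde\zeta):=\Big[U_t+\nabla_\zeta U\cdot\mathfrak h\zeta+U_L\,\mathfrak hL-\frac12\sum_i\nabla^2_{(\zeta,L)}U\,[(\partial_i\zeta,\partial_iL)]\Big](1,\tilde\zeta,L),$$
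where the Hessian acts as a quadratic form. By the chain rule and (5.4),
$$\mathcal R(\zeta)=\mathfrak hu=0,\qquad \nabla\mathcal R(\zeta)=\mathfrak h\nabla u=0,\qquad \nabla^2\mathcal R(\zeta)=-\mathfrak hS .$$
Mark quantities evaluated at $\tilde\zeta$ by a tilde. Since $\mathcal R$ vanishes to first order at $\zeta$, it suffices to show that $\mathcal R/\tilde f$ is concave along some parametrized curve through $\zeta$ in the direction $v$.

Put $p=\tau e$ and $a=(I-H)^Tp=-\nabla L$. The map $\tilde\zeta\mapsto\tilde p$ has derivative $x\beta B$ at $\zeta$. So we may take the curve on which $\tilde p$ moves linearly in the direction $v_0=Bv/|Bv|$.

Now $Sv=0$ means $H^Tv_0=v_0$. Hence $(I-H)^T\tilde p=a$ along the whole line. Writing $\tilde h=H^T\tilde e$ and using this identity in (5.2), we find that, up to an affine function of $\tilde p$,
$$\frac{2\mathcal R}{x\tilde f}=\tilde\beta\big(|H|^2-|\tilde h|^2\big)+(1-\tilde\tau^2)\big(|\tilde h|^2-1\big)+\tilde b\,\frac{|a|^2}{x^2}. \tag{5.11}$$
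Here $|H|$ is the Hilbert–Schmidt norm.

Write $\tilde p=yv_1+qv_0$, where $v_1\perp v_0$ is a unit vector and only $q$ varies. Put
$$h_1=H^Tv_1,\qquad X(q)=|qh_1-yv_0|^2,\qquad C=|H|^2-1-|h_1|^2\ge0 .$$
Then $|\tilde h|^2=1+|h_1|^2-X/\tilde\tau^2$, and (5.11) becomes
$$C\tilde\beta+\tilde b\,\frac{|a|^2}{x^2}-\frac{X}{1/\tilde\nu}+\Big[(1-y^2-q^2)|h_1|^2+X\Big].$$
The bracket is affine in $q$. By (E1), $\tilde\beta$, $\tilde b$ and $1/\tilde\nu$ are concave in $q$. The squared norm of an affine function, divided by a positive concave function, is convex. So the whole expression is concave. $\square$

### Proof of Lemma 5.2

Let $r>0$. By (5.1), $\nabla^2u+Y\,\nabla u\nabla u^T/\varphi(Y)\le0$. Via (5.5), this says
$$M\ge ar^2ee^T,\qquad a:=1-\beta x^2+\omega Y/\varphi(Y).$$
We claim that
$$ar^2\ge\frac{b\varepsilon}{1+\varepsilon}. \tag{5.12}$$
Equivalently, $J_1\le J_2$, where
$$J_1:=\frac{b-ar^2}{\omega r^2}=-\frac W{(f\tau)^2}-\frac Y{\varphi(Y)},\qquad J_2:=\frac{x(1-\tau^2)}{(1+\varepsilon)f\tau^2}.$$
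Move along a level curve of $U$. As $r\to\infty$ the strip tends to a half-space, so $J_1\to0$, while $J_2>0$. It therefore suffices to prove $J_2'\le J_1'$. By (5.3),
$$-J_1'=\frac{2x^2(1-\tau^2)}{f\tau^3},\qquad -\frac{J_2'}{J_2}=\frac{\varepsilon'}{1+\varepsilon}+\frac{2x}\tau+r\mu .$$
So we need $\varepsilon'/(1+\varepsilon)+r\mu\ge2r\eta$. Substituting $\varepsilon=\eta r\tau/x$ and using (5.3) turns this into
$$\frac{\mu x^2}{\tau^2}+\frac{2\eta}\beta+(1-\eta)\frac{x\kappa'}\tau\ge2\kappa .$$
Now $\mu/\tau^2\ge4/3$ by (E1), and $x\kappa'/\tau\ge\kappa$. It remains to check that $\eta(1+2/\beta)\ge3\theta/2$. As $\eta\ge3\theta/(4+3\theta)$, this follows from $4\theta\coth\theta\ge2+3\theta$, which is in (E2). Thus (5.12) holds.

It remains to prove $v^TMv>0$ for unit vectors $v\perp\nabla u$; this also covers $r=0$. Let $\varphi(s)h(s)$ be the density of the marginal in direction $v$ of $\gamma_n$ restricted to $z-A$. The function $h$ is log-concave and compactly supported; let $s_0$ be a mode. Since $\int\varphi\,dh=\int s\varphi h\,ds=0$,
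$$\omega\,v^TMv=\int(1-s^2)\varphi h\,ds=-\int(s-s_0)\varphi\,dh>0 .\qquad\square$$

### Proof of Lemma 5.3

By continuity assume $r>0$. Let primes denote $\sigma$-derivatives along the curve $z(\sigma)$ on which $\xi$ is fixed. Since $(\sqrt t)''=\frac12(\sqrt t)'$, (5.1) gives
$$\omega\,\xi\cdot\big(z''-\tfrac12z'\big)\le-\Big(u''+\tfrac12u'+\frac{Y}{\varphi(Y)}u'^2\Big). \tag{5.13}$$
Put $\lambda=\log\sinh\theta$, $R=r^2+1/\beta$ and $y=\lambda'-R/2$. Then $\mathcal L=\xi\cdot z-r^2+\lambda-\log|\xi|$. Using $r'=r/2$, we compute
$$u'=\omega y,\qquad \frac{\omega'}\omega=(1-\beta x^2)y-\frac{1-b}2,\qquad R'=r^2+(1-b)\lambda' .$$
Substitution in (5.13) gives
$$Q-\tfrac12\mathcal L_\sigma\le-ay^2-by-\frac{bR}4\le\frac b4\Big(\frac ba-R\Big).$$
By (5.12), $b/a\le r^2+1/(\eta\beta)=R+1/(\beta\kappa)$. The lemma follows from (5.7). $\square$

### An inequality for $M$

At a point with $r>0$, put
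$$h=H^Te,\qquad j=e-h,\qquad g=j\cdot e,\qquad J=|j-ge|,$$
$$D=\operatorname{tr}M,\qquad \Theta=\operatorname{tr}H^TBH,\qquad \Sigma=D-\Theta,\qquad V=\frac\beta{b\mu}.$$

**Lemma 5.5.** *We have $0\le g<1$ and $\Sigma\ge\varepsilon b|j|^2$. Moreover, if $Q>0$, then*
$$|j|^2\le\tfrac34\Sigma+\eta V\Theta+2\Sigma/D. \tag{5.14}$$

*Proof.* Put $g_*=1/(1+\varepsilon)$ and $S=B-M$, so that $Se=bj$. Lemmas 5.1 and 5.2 say that $0\le S\le B-b(1-g_*)ee^T$. Hence $0\le g\le g_*$ and
$$S\ge SB^{-1}S+\varepsilon b\,jj^T .$$
Taking the trace and the $(e,e)$ entry gives, respectively,
$$\Sigma\ge\varepsilon b|j|^2,\qquad J^2\le g(1-g/g_*)/b. \tag{5.15}$$

*Step 1: a lower bound for the right side of (5.14).* Let $\delta=D-b(1-g)$ be the trace of $M$ on $e^\perp$. Lemma 5.2 gives $bJ^2\le(g_*-g)\delta$. Therefore
$$\Theta\le b(1-g)^2+(1+b)bJ^2+\delta^2\le D(1-g+\delta)-(1+b)(1-g_*)\delta .$$
Put $\varrho=\Sigma/D\in[0,1]$. If $\delta\le1$, then $D\le1+b$, and we obtain $\varrho\ge g-g_*\delta$. If $\delta>1$, this bound is trivial. Thus
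$$g_*D\ge G-\varrho,\qquad G:=g+bg_*(1-g)\le1 .$$
Define
$$\Upsilon=\begin{cases}1.1,&\theta\le1.1,\\ 1.36,&1.1<\theta\le4/3,\\ 1.375,&\theta>4/3.\end{cases}$$
By (E4), $\eta V/g_*\ge\Upsilon$. So the right side of (5.14) is at least
$$2\varrho+(G-\varrho)_+\big(\tfrac34\varrho+\Upsilon(1-\varrho)\big)\ge\Upsilon G,$$
where the last inequality uses $2\Upsilon\le2+\frac34$. It thus suffices to show that $|j|^2\le\Upsilon G$.

*Step 2: $\theta\le4/3$.* Put $s=g/g_*\in[0,1]$. Then $G\ge g_*(s+b(1-s))$, and (5.15) gives
$$\frac{|j|^2}G\le\frac{s^2+s(1-s)/b}{s+b(1-s)} .$$
The right side decreases in $b$. Computing a discriminant shows that it is at most $\Upsilon$ whenever
$$1/b\le\Upsilon(1-b)+2\sqrt{\Upsilon(1-b)} .$$
This holds for $(b,\Upsilon)=(0.49,\,1.1)$ and for $(0.372,\,1.36)$. Since $b>0.49$ for $\theta\le1.1$, and $b>0.372$ for $\theta\le4/3$, this case is done.

*Step 3: $\theta>4/3$ and $r\ge3x$.* Here $\tau>0.87$ and $\eta>1/2$, so $\varepsilon=\eta\tau r/x>1.3$. Since $Q>0$, Lemma 5.3 gives
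$$D\le b\Big(1+\frac4{3\tau}\Big)<2.6\,b .$$
By (5.15), $2\Sigma/D\ge|j|^2$, which proves (5.14) directly.

*Step 4: $\theta>4/3$ and $r<3x$.* Here $\kappa\ge35\theta/36$, so $\varepsilon\ge0.49\,r/x$. By (5.15) we may assume $g,J>0$.

Put $s_\pm=r\pm x$, so that $s_+>1$. For $y\in\mathbb R^n$ and $s=e\cdot y$, define
$$\chi(y):=(s-s_-)\big(\mathbf 1(s>s_-)-\mathbf 1(y\in z-A)\big),\qquad 0\le\chi\le|s-s_-| .$$
By (5.4) and (5.5),
$$\int\chi\,d\gamma_n=\int_{s_+}^\infty(s-s_-)\varphi\,ds,\qquad \int\chi\,y\,d\gamma_n=m_1(e-\varkappa j),$$
where $m_1=2x\varphi(s_+)+1-\Phi(s_+)$ and $\varkappa=\omega b/m_1$. Since $\omega b=2x(1+\tau)\varphi(s_+)$ and $xs_+\ge16/9$,
$$\varkappa<2,\qquad \frac2\varkappa\le\frac{2+1/(xs_+)}{1+\tau}<1.375 .$$

Define $\phi\in(0,\pi)$ by $\cos\phi=1-\varkappa g$, and put $v=e\cos\phi-(j-ge)\sin\phi/J$. We claim that
$$(1+\cos\phi)(w-1/w)\ge2s_-\qquad\text{for all } w\ge s_+. \tag{5.16}$$
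As $1+\cos\phi\ge2(1-g_*)$, it suffices to have $\varepsilon(2xs_+-1)\ge r^2-x^2$. With $\rho=r/x$, this follows from
$$0.49\rho\,(2+1.25\rho)\ge\rho^2-1,\qquad 0\le\rho\le3 .$$

Inequality (5.16) is equivalent to $(w\cos\phi-s_-)^2+\sin^2\phi\le(w-s_-)^2$. So the conditional mean of $|s-s_-|$, given $v\cdot y=w\ge s_+$, is at most $w-s_-$. Consequently
$$\int\chi\,(v\cdot y-s_+)\,d\gamma_n\le\int_{s_+}^\infty(w-s_-)(w-s_+)\varphi(w)\,dw=m_1-s_+\int\chi\,d\gamma_n .$$
This says $v\cdot(e-\varkappa j)\le1$, that is, $\varkappa J\le\sin\phi$. Hence $|j|^2\le2g/\varkappa\le\Upsilon G$. $\square$

### Proof of Lemma 5.4

By continuity assume $r>0$.

*Step 1: the equation for $\mathcal L$.* By (5.7),
$$\Lambda:=\mathcal L-\xi\cdot\nabla_\xi\mathcal L=\log\sinh\theta-\theta\coth\theta+1-\log|\xi| .$$
For fixed $\xi$, this determines $\theta$ as a function of $\Lambda$, with $d/d\Lambda=(\tau/b)\,d/d\theta$. Differentiating (5.7) in $\xi$ and using (5.5), we obtain
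$$E:=\nabla_\xi^2\mathcal L-C=t(BM^{-1}B-B),$$
where
$$C:=\nabla_\xi^2\ell=|\xi|^{-2}\Big[\Big(1-\frac{\theta^2}{\sinh^2\theta}\Big)ee^T+(\theta\coth\theta-1)(I-ee^T)\Big].$$
Thus $M=B(B+E/t)^{-1}B$, and the second equation in (5.7) becomes
$$2\mathcal L_\sigma=\min_{\hat H}\Big\{b-2\operatorname{tr}B\hat H+\operatorname{tr}\hat H^T(B+e^{-\sigma}E)\hat H\Big\}. \tag{5.17}$$
The minimum is over all $n\times n$ matrices, and is attained at $\hat H=H$.

Let $2\mathbf L$ be the linearization of the right side of (5.17) in $\mathcal L$. For a smooth function $u$ that need not solve the heat equation, (5.6) shows that the two sides of (5.17) differ by $2t\,\mathfrak hu/\omega$. As in (5.6), a variation $\dot u$ of $u$ changes $\mathcal L$, at fixed $(\sigma,\xi)$, by $\dot u/\omega$. Linearizing with $\dot u=\omega Q$ therefore gives
$$\omega(\partial_\sigma-\mathbf L)Q=t\,\mathfrak h(\omega Q). \tag{5.18}$$

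*Step 2: convexity in $\Lambda$.* Direct differentiation gives, at $t=1$,
$$b_\Lambda=-\mu,\qquad -b_{\Lambda\Lambda}=2\tau^2\beta+\beta^2\frac{1-b}b,$$
$$r^2C_{\Lambda\Lambda}=\frac{2(1-b)}b\,ee^T+\frac\mu{b^2}(I-ee^T).$$
By (E2) and (E3),
$$\mathcal K:=-b_{\Lambda\Lambda}|j|^2+\operatorname{tr}H^TC_{\Lambda\Lambda}H\ge\tfrac34\mu^2|j|^2+\frac{\mu\,\Theta}{b^2r^2}. \tag{5.19}$$

*Step 3: a trial matrix.* Fix $\vartheta\in[0,\frac12]$, and put $k_0=\vartheta g\le\frac12$. Let $\Omega$ be the skew matrix acting on the span of $e$ and $j$ with $\Omega e=-\vartheta(j-ge)$.

Freeze $H$ at the point $\sigma=0$ under consideration, and insert $\hat H=H\exp\{\sigma(k_0I+\Omega)\}$ in (5.17). The resulting function $\mathcal Z(\sigma)$ dominates $2\mathcal L_\sigma$, with equality at $0$. Hence $\mathcal Z'=2Q$ and $\mathcal Z''\ge2Q_\sigma$ at $0$. Differentiation gives
$$\mathcal Z'=b'|j|^2+\operatorname{tr}H^TE'H-\Sigma,$$
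$$\mathcal Z''-2(2k_0-1)\mathcal Z'=b''|j|^2+\operatorname{tr}H^TE''H+2(1-2\vartheta)b'|j|^2+2\operatorname{tr}M(k_0^2I-\Omega^2)-\Sigma .$$
The first two terms on the right add up to $2\mathbf LQ-\mathcal K\Lambda'^2$. Also $b'=-\mu\Lambda'$ and $k_0^2I-\Omega^2\le\vartheta^2|j|^2I$. Maximizing over $\Lambda'$, we conclude that
$$2(\partial_\sigma-\mathbf L)Q\le4(2k_0-1)Q+(1-2\vartheta)^2a_1+(2\vartheta)^2a_2-\Sigma, \tag{5.20}$$
where $a_1=\mu^2|j|^4/\mathcal K$ and $a_2=|j|^2D/2$.

Suppose $Q>0$. Then the first term on the right of (5.20) is nonpositive. If $j=0$, so is the rest. Otherwise choose $2\vartheta=a_1/(a_1+a_2)$, which makes the rest equal to $(1/a_1+1/a_2)^{-1}-\Sigma$. By (5.19) and Lemma 5.5,
$$\Sigma\Big(\frac1{a_1}+\frac1{a_2}\Big)\ge\frac{\frac34\Sigma+\eta V\Theta+2\Sigma/D}{|j|^2}\ge1 .$$
So the right side of (5.20) is nonpositive, and (5.18) completes the proof. $\square$

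## 6 Appendix: Elementary inequalities

**(E1)** *$\beta$, $b$ and $1/\nu$ are decreasing concave functions of $\tau^2\in[0,1)$, and $1/3\le\nu\le1$.*

With $y=\tau^2$,
$$\frac1\beta=\int_0^1\frac{ds}{1-s^2y},\qquad b=\int_0^1\frac{1-y}{1-s^2y}\,ds,\qquad \frac1\nu=y+\Big(\int_0^1\frac{s^2\,ds}{1-s^2y}\Big)^{-1}.$$
Harmonic means of positive affine functions are concave, and so is the integrand for $b$. The slopes of $\beta$, $b$ and $1/\nu$ at $y=0$ are $-1/3$, $-2/3$ and $-4/5$.

**(E2)** *$\mu\le2(1-b)$ and $4\theta\coth\theta\ge2+3\theta$.*

The first inequality is equivalent to $(\sinh\theta/\theta)^2+\beta\ge2$. This follows from the arithmetic–geometric mean inequality and Lazarević's inequality $(\sinh\theta/\theta)^3\ge\cosh\theta$.

The second is clear for $\theta\ge2$. For $\theta\le2$, the tangent at $1.4$ to the convex function $4\theta\coth\theta$ gives the sufficient lower bound $2.16+2.97\theta$.

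**(E3)** *$2\tau^2\beta+\beta^2(1-b)/b\ge\frac34\mu^2$.*

Since $1/b=\sinh(2\theta)/(2\theta)$, the left side is at least $\tau^2(2\beta+\frac23+\frac2{15}\theta^2)$. Since $\beta\ge1-\tau$, we have $\mu\le\tau(2-\beta)$. So it suffices that
$$5\beta-\tfrac34\beta^2+\tfrac2{15}\theta^2\ge\tfrac73 .$$
For $\theta\le1.8$ this follows from $\beta\ge0.52$. For $\theta\ge1.8$ the left side is at least $4.3/\theta+\frac2{15}\theta^2>2.5$.

**(E4)** *$\eta(1+\varepsilon)V\ge\Upsilon$, with $\Upsilon$ as in the proof of Lemma 5.5.*

With $q=1/\kappa$, we have $3\theta q/4<1$ and
$$V=\frac{\cosh^2\theta}{\theta^2(1+\nu)},\qquad \eta=\frac1{1+q},\qquad \varepsilon=\frac{(2\theta\tau/3)\,q}{(1+q)(1-3\theta q/4)} .$$
We use $\cosh^2\theta\ge\max(2.2\,\theta,\ 2.27\,\theta^2)$.

*Case $\theta\le1.1$.* Put $c=3\theta/4\le0.825$ and $v=cq<1$. Then $\tau\ge0.97c$, so
$$\varepsilon\ge\frac{0.86\,c^2v}{(c+v)(1-v)} .$$
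This is at least $c+v-1$. For $v\ge c/2$, use $(1-v)(c+v-1)\le c^2/4$ and $c+v\le3v$. For $v\le c/2$, use $c+v-1\le c^2v$ and $(c+v)(1-v)\le0.84$. Hence $\eta(1+\varepsilon)\ge c$. As $\nu<0.43$, the product is at least $1.65/1.43>1.1$.

*Case $1.1<\theta\le4/3$.* Here
$$\varepsilon\ge\frac{0.587q}{(1+q)(1-0.825q)}\ge0.88q-0.12,$$
because $0.12-0.272q-0.253q^2+0.726q^3>0.01$ for $q\ge0$. Hence $\eta(1+\varepsilon)\ge0.88$. As $\nu<0.46$, the product is at least $0.88\cdot2.27/1.46>1.36$.

*Case $\theta>4/3$.* Here $\varepsilon\ge0.773\,q(1+q^2)\ge0.95q-0.05$, so $\eta(1+\varepsilon)\ge0.95$. Also $V\ge1.45$: for $\theta\le2$ use $\nu<0.558$, and for $\theta\ge2$ use $\cosh^2\theta\ge3.5\,\theta^2$. The product exceeds $1.375$. $\square$
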